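\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
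\newcommand{\HS}[1]{\Vert #1\Vert_{\mathrm{HS}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\gap}{\underline{\lambda}_r}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bE}{\mathbf{E}}

\title{The minimax rate for testing the rank of the spot covariance matrix under adapted drift and volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether the spot covariance matrix $\Sigma$ of a continuous It\^o semi-martingale, observed at the times $i/n$, has rank at most $r$. Both drift and volatility are adapted. Under the null hypothesis they are H\"older continuous in fourth mean, and $\Sigma$ may have a spectral gap $\gap\ge0$. Under the alternative $\Sigma$ need not be smooth. For $r\ge1$ we prove that the minimax detection rate is
\[
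\Big(L_\Sigma n^{-\beta_\Sigma}\wedge \gap^{-1}L_\Sigma^2n^{-2\beta_\Sigma}\Big)+L_b^2n^{-1-2\beta_b}+\frac{\Lambda}{n(1+n\hbar)} .
\]
Here $\hbar\in[0,1/2]$ is the minimal duration of the signal, and $\Lambda$ bounds the error in forecasting $\Sigma$ a few sampling intervals ahead, so that $\Lambda=0$ for deterministic volatility. The bounds are non-asymptotic and their constants do not depend on the dimension. In the setting of Steck (2026), the detection rates $n^{-\beta_\Sigma/(\beta_\Sigma+2)}$ without a gap and $n^{-\beta_\Sigma/(\beta_\Sigma+1)}$ with a gap improve to the optimal $n^{-\beta_\Sigma}$ and $n^{-2\beta_\Sigma}$. The case $\hbar=0$ covers alternatives that are separated only through the integral of the $(r+1)$th eigenvalue.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} 62G10, 62M07, 62C20, 60G44.\\
\textbf{Keywords:} rank test, signal detection rate, minimax lower bound, high-frequency observations, stochastic volatility, small-ball inequality

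\section{Introduction}

A $d$-dimensional continuous It\^o semi-martingale $X$ is recorded at the times $i/n$, $i=0,\dots,n$. The maximal rank of its spot covariance matrix is the number of Brownian factors needed to drive $X$. We ask how strong an additional factor must be before a test can find it, when drift and volatility are unknown and may react to the past of the process.

\medskip\noindent\textbf{Motivation and comparison to the literature.}
Inference on this rank goes back to \citet{JLT08}, whose simulations already show that an oscillating drift can be mistaken for a Brownian factor. \citet{JP13} construct asymptotic tests by random perturbation when drift and volatility are themselves It\^o semi-martingales, and prove consistency against fixed alternatives. Noisy observations, which we do not consider, are treated by \citet{FP17} and \citet{RW26}.

The formulation as a signal detection problem is due to \citet{RW23}. They sum the $(r+1)$th eigenvalues of block-wise realised covariance matrices. For zero drift and a $\beta_\Sigma$-H\"older covariance function they obtain the optimal detection rates $n^{-\beta_\Sigma}$ without and $n^{-2\beta_\Sigma}$ with a spectral gap. Their non-asymptotic theory is built on independent Gaussian increments. They also give data-driven critical values for a class of stochastic volatility models.

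The work closest to ours is \citet{St26}, who adds an adapted H\"older drift to the model with deterministic volatility and re-centres the increments in each block. For blocks of length $\ell$, the consistency theorem of that paper (Theorem~2.18) requires a signal of larger order than $n^{-1}\ell^{-2}$. Even for a constant drift, the resulting rates are $n^{-\beta_\Sigma/(\beta_\Sigma+2)}$ without and $n^{-\beta_\Sigma/(\beta_\Sigma+1)}$ with a gap. No lower bound is given. In both papers the alternative requires the $(r+1)$th eigenvalue to stay large on an interval containing a growing number of blocks.

\medskip\noindent\textbf{Model.}
On a filtered probability space $(\Omega,\cF,(\cF_t),\PP)$ satisfying the usual conditions, let
\begin{equation}\label{eq:model}
\mathrm{d}X(t)=b(t)\dd t+\sigma(t)\dd W(t),\qquad \Sigma(t):=\sigma(t)\sigma(t)^\top,\qquad t\in[0,1].
\end{equation}
Here $W$ is an $(\cF_t)$-Brownian motion, and $b$, $\sigma$ are progressively measurable with $\int_0^1(\Vert b\Vert+\tr\,\Sigma)\dd t<\infty$ almost surely. Any dependence between $b$, $\sigma$ and $W$ is allowed. We call the whole set-up a \emph{model} and denote it by $\PP$.

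\medskip\noindent\textbf{Estimator construction.}
We reduce the drift by subtracting neighbouring increments, as in difference-based variance estimation \citep{Ri84}. From the last $2r+4$ such differences we estimate the leading $r$-dimensional eigenspace. We then record the squared distance of the \emph{next} difference from this space, and sum over time. Eigenvectors from a preceding block are also used by \citet{AX19} to define realised principal components. A second statistic covers the first few observations, which have no past.

\medskip\noindent\textbf{Testing problem and statistical insight.}
The estimated space is fixed before the next difference arrives. Up to the drift, each residual is therefore a martingale increment. Its quadratic variation is at least the integral of the $d-r$ smallest eigenvalues of $\Sigma$, however poor the estimate is. The power analysis thus needs no eigenvalue perturbation. It does need a lower bound for a sum of squared martingale increments, and here an obstruction appears: an adapted volatility can steer a coordinate back to its last observed value before the next observation. We determine how much signal can be hidden in this way.

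\medskip\noindent\textbf{Main contributions.}
With the parameters of Definitions~\ref{def:null} and~\ref{def:alt}, put
\begin{equation}\label{eq:rho}
\rho_\Sigma:=L_\Sigma n^{-\beta_\Sigma}\wedge\frac{L_\Sigma^2n^{-2\beta_\Sigma}}{\gap},\qquad
\rho_b:=L_b^2n^{-1-2\beta_b},\qquad
\rho_\Lambda:=\frac{\Lambda}{n(1+n\hbar)},
\end{equation}
except that $\rho_\Sigma:=0$ if $r=0$. We show that
\begin{equation}\label{eq:rate}
v_n^*:=\rho_\Sigma+\rho_b+\rho_\Lambda
\end{equation}
is the minimax detection rate (Theorem~\ref{thm:level}, Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower}). The constants depend only on $r$ and the error probabilities. This goes beyond the earlier results in three ways.
\begin{enumerate}
\item The exact price of an adapted drift is $\rho_b$. Under the condition $\beta_b\ge\beta_\Sigma$ of \citet{St26}, which we do not need, this price is negligible for $r\geq1$.
\item The volatility may be adapted under both hypotheses, with no smoothness under the alternative. The exact price of this generality is $\rho_\Lambda$.
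\item The signal need not persist on an interval. For deterministic volatility it suffices that $\int_0^1\lambda_{r+1}(\Sigma(t))\dd t$ exceeds a constant multiple of $\rho_\Sigma+\rho_b$.
\end{enumerate}
The last two points extend the detection results of \citet{RW23} even for $b=0$. The term $\rho_\Sigma$ and its necessity are theirs.

\medskip\noindent\textbf{Organisation of the paper.}
Section~\ref{sec:test} defines the test. Subsections~\ref{sec:null}--\ref{sec:crit} establish its level, Subsection~\ref{sec:power} its power and Subsection~\ref{sec:lower} its optimality. Section~\ref{sec:ex} works out examples. Technical proofs are collected in the Appendix.

\paragraph*{Notation.}
We write $x^{\otimes2}=xx^\top$, $I_d$ for the identity matrix and $\preccurlyeq$ for the Loewner order. The Euclidean and spectral norms are denoted by $\Vert\cdot\Vert$, the Hilbert--Schmidt norm by $\HS{\cdot}$ and the trace norm by $\Vert\cdot\Vert_1$. For a random vector, $\Vert Z\Vert_{L^p}=\E[\Vert Z\Vert^p]^{1/p}$. We set $x/0=\infty$ for $x>0$.

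For a symmetric matrix $A$ with eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_d(A)$, let $\tr_{>r}(A)=\sum_{i>r}\lambda_i(A)$ and $\tr_+(A)=\sum_i(\lambda_i(A)\vee0)$. With $P$ ranging over orthogonal projections, Ky Fan's principle gives
\begin{equation}\label{eq:kyfan}
\tr_{>r}(A)=\min_{\rank(P)=d-r}\tr(PA),\qquad \tr_+(A)=\max_P\tr(PA).
\end{equation}
We fix a Borel measurable choice $\mathrm P_{>r}(A)$ of a minimiser in the first formula.

\section{The testing problem}\label{sec:test}

Fix $r\in\{0,\dots,d-1\}$ and a level $\alpha\in(0,1)$, and set
\[
K:=2r+4,\qquad h:=4K/n,\qquad R:=8K/\alpha .
\]
Throughout, $n$ is even and $n\ge4K$. Let $t_j:=2j/n$ and $J_j:=(t_{j-1},t_j]$. The difference of the two increments in $J_j$ is
\[
Y_j:=X(t_j)-2X(t_j-1/n)+X(t_{j-1}),\qquad j=1,\dots,n/2 .
\]
For $j\ge K$ define
\[
\bY_j:=(Y_{j-K+1},\dots,Y_j)\in\R^{d\times K},\qquad \hat S_j:=\bY_j\bY_j^\top,\qquad \hat P_j:=\mathrm P_{>r}(\hat S_j).
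\]
We use the two non-negative statistics
\begin{equation}\label{eq:stat}
T_n:=\sum_{j=K+1}^{n/2}\Vert\hat P_{j-1}Y_j\Vert^2,\qquad
U_n:=\tr_+\big(R^{-1}\hat S_K-\hat S_{2K}\big)+\tr_{>r}\big(\hat S_{2K}\big),
\end{equation}
and the test
\begin{equation}\label{eq:test}
\varphi_\alpha:=\one(T_n+U_n>\kappa_\alpha).
\end{equation}
The statistic $T_n$ detects signal on $(h/2,1]$, and $U_n$ detects signal on $[0,h/2]$.

\subsection{The null hypothesis}\label{sec:null}

The condition on the drift is that of \citet{St26}, except that we also admit $\beta_b=0$.

\begin{assum}\label{ass:b}
For given $\beta_b\in[0,1]$ and $L_b\ge0$, we have $\Vert b(t)-b(s)\Vert_{L^4}\le L_b(t-s)^{\beta_b}$ for all $0\le s<t\le1$.
\end{assum}

\begin{definition}\label{def:null}
Let $\beta_\Sigma\in(0,1]$, $L_\Sigma>0$ and $\gap\ge0$. The null hypothesis $\cH_0=\cH_0(r,\beta_b,\beta_\Sigma,L_b,L_\Sigma,\gap)$ consists of all models \eqref{eq:model} that satisfy Assumption~\ref{ass:b} and, for all $s,t\in[0,1]$,
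\[
\rank(\Sigma(t))\le r\ \text{ and }\ \lambda_r(\Sigma(t))\ge\gap\ \text{ a.s.},\qquad
\E\big[\Vert\Sigma(t)-\Sigma(s)\Vert^4\big]^{1/4}\le L_\Sigma|t-s|^{\beta_\Sigma}.
\]
The gap condition is void if $\gap=0$ or $r=0$.
\end{definition}

The two null hypotheses of \citet{St26} are contained in $\cH_0$. They correspond to deterministic $\Sigma$ with $\gap=0$ and $\gap>0$, respectively.

\subsection{General results under the null hypothesis}\label{sec:gen}

In all proofs we may assume $\sigma=\Sigma^{1/2}$. Indeed, adjoin an independent $d$-dimensional Brownian motion $W'$, and let $\Pi(t)$ be the projection onto the range of $\Sigma(t)$. With $\dagger$ denoting the pseudo-inverse, $\mathrm d\widetilde W=(\Sigma^{1/2})^\dagger\sigma\dd W+(I_d-\Pi)\dd W'$ defines a Brownian motion by L\'evy's theorem, and $\Sigma^{1/2}\dd\widetilde W=\sigma\dd W$.

\begin{notation}
Let $g$ equal $-1$ on the first half and $+1$ on the second half of each $J_j$. Then $Y_j=\xi_j+\delta_j$, where
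\[
\xi_j:=\int_{J_j}g\,\Sigma^{1/2}\dd W,\qquad
\delta_j:=\int_{t_{j-1}}^{t_{j-1}+1/n}\big(b(t+1/n)-b(t)\big)\dd t .
\]
We put $D:=\sum_{j=1}^{n/2}\Vert\delta_j\Vert^2$.
\end{notation}

Assumption~\ref{ass:b} and Minkowski's inequality give $\Vert\delta_j\Vert_{L^4}\le L_bn^{-1-\beta_b}$. Hence
\begin{equation}\label{eq:drift}
\E[D]\le\Vert D\Vert_{L^2}\le\sum_{j=1}^{n/2}\Vert\delta_j\Vert_{L^4}^2\le\rho_b/2 .
\end{equation}
Our bounds on level and power use the drift only through \eqref{eq:drift}. Under the null hypothesis, the variation of the volatility enters through
\[
\eta^2:=\sup_{0\le t-s\le h}\E\big[\HS{\Sigma(t)^{1/2}-\Sigma(s)^{1/2}}^4\big]^{1/2}.
\]

\begin{proposition}\label{prop:null}
For every model in $\cH_0$ there is an event $\mathcal E$ with $\PP(\mathcal E^c)\le\alpha/2$ such that
\[
\E[T_n]\le(8K+2)(6\eta^2+\rho_b),\qquad \E[U_n\one_{\mathcal E}]\le2(6\eta^2+\rho_b).
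\]
\end{proposition}

The proof freezes the volatility over a window and is given in Appendix~\ref{app:null}.

\subsection{Rates and critical values}\label{sec:crit}

\begin{lemma}\label{lem:eta}
Under $\cH_0$ we have $\eta^2\le2r(4K)^{2\beta_\Sigma}\rho_\Sigma$.
\end{lemma}
\begin{proof}
For $r=0$ both sides vanish. Otherwise let $0\le t-s\le h$ and $\Delta=\Vert\Sigma(t)-\Sigma(s)\Vert$. By Lemma~\ref{lem:sqrt},
\[
\HS{\Sigma(t)^{1/2}-\Sigma(s)^{1/2}}^2\le2r\big(\Delta\wedge(\Delta^2/\gap)\big).
\]
The $L^2$-norm of the right-hand side is at most $2r\big(L_\Sigma h^{\beta_\Sigma}\wedge(L_\Sigma^2h^{2\beta_\Sigma}/\gap)\big)$. Now insert $h=4K/n$.
\end{proof}

\begin{theorem}\label{thm:level}
With the critical value
\begin{equation}\label{eq:kappa}
\kappa_\alpha:=18K\alpha^{-1}\big(12r(4K)^{2\beta_\Sigma}\rho_\Sigma+\rho_b\big),
\end{equation}
the test \eqref{eq:test} satisfies $\sup_{\PP\in\cH_0}\PP(\varphi_\alpha=1)\le\alpha$.
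\end{theorem}
\begin{proof}
Since $8K+4\le9K$, Proposition~\ref{prop:null} and Lemma~\ref{lem:eta} give $\E[(T_n+U_n)\one_{\mathcal E}]\le\alpha\kappa_\alpha/2$. By Markov's inequality, $\PP(\{T_n+U_n>\kappa_\alpha\}\cap\mathcal E)\le\alpha/2$. This also holds if $\kappa_\alpha=0$. Adding $\PP(\mathcal E^c)$ proves the claim.
\end{proof}

\begin{remark}
The critical value depends neither on $d$ nor on the sizes of $b(0)$ and $\Sigma(0)$. As in \citet{St26}, it is conservative and requires the regularity parameters to be known. We have not optimised its dependence on $r$ and $\alpha$.
\end{remark}

\subsection{Power of the test}\label{sec:power}

We first quantify how far the volatility is known in advance. A \emph{forecast} is a process $\Gamma$ of positive semi-definite $d\times d$ matrices with $\int_0^1\tr\,\Gamma\dd t<\infty$ a.s.\ such that, for every $s\in[0,1]$, its restriction to $[0,(s+h)\wedge1]$ is $\mathrm{Borel}\otimes\cF_s$-measurable. Examples are $\Gamma=0$, $\Gamma(t)=\Sigma((t-h)\vee0)$ and, for deterministic volatility, $\Gamma=\Sigma$.

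\begin{definition}\label{def:alt}
For $v>0$, $\hbar\in[0,1]$, $\Lambda\ge0$ and a forecast $\Gamma$, define the event
\[
\Omega_1:=\Big\{\int_0^1\Big(\tr_{>r}(\Sigma(t))\wedge\frac v\hbar\Big)\dd t\ge v\Big\}\cap\Big\{\Vert\Sigma(t)-\Gamma(t)\Vert_1\le\Lambda\text{ for almost all }t\Big\}.
\]
The alternative $\cH_1(v)=\cH_1(r,\beta_b,L_b,\hbar,\Lambda,v)$ consists of all models \eqref{eq:model} that satisfy Assumption~\ref{ass:b} and have $\PP(\Omega_1)=1$ for some forecast $\Gamma$.
\end{definition}

\begin{remark}\label{rem:alt}\leavevmode
\begin{enumerate}
\item[(a)] The truncation forces the signal to occupy a set of times of measure at least $\hbar$. This set may be random and need not be an interval. The test does not use $\hbar$, $\Lambda$ or $\Gamma$.
\item[(b)] In the alternative of \citet{St26}, $\Sigma$ is deterministic and continuous, its integrated trace is bounded, and $|I|\min_{t\in I}\lambda_{r+1}(\Sigma(t))\ge v$ for an interval $I$ with $|I|\ge\hbar$. The integrand in $\Omega_1$ is then at least $v/|I|$ on $I$. So that alternative is contained in $\cH_1(v)$ with $\Lambda=0$.
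\item[(c)] For $\hbar=0$ there is no truncation, and the first condition in $\Omega_1$ follows from $\int_0^1\lambda_{r+1}(\Sigma(t))\dd t\ge v$. Block-wise eigenvalue statistics cannot detect all such alternatives. If $r\ge1$, $b=0$ and $\Sigma$ is supported in a single sampling interval, they vanish identically.
\end{enumerate}
\end{remark}

The following theorem does not require $\Omega_1$ to have probability one.

\begin{theorem}\label{thm:power}
Consider a model \eqref{eq:model} satisfying Assumption~\ref{ass:b}, an event $\Omega_1$ as in Definition~\ref{def:alt}, and the test \eqref{eq:test} with any critical value $\kappa_\alpha\ge0$.
\begin{enumerate}
\item[(a)] For every $\hbar\in[0,1]$,
\[
\PP(\{\varphi_\alpha=0\}\cap\Omega_1)\le18\Big(\frac{R(\kappa_\alpha+\rho_b+2h\Lambda)}{v}\Big)^{1/3}.
\]
\item[(b)] If $\hbar\ge h$ and $v\ge1600\kappa_\alpha$, then
\[
\PP(\{\varphi_\alpha=0\}\cap\Omega_1)\le\exp\Big(-\frac{(n\hbar)\wedge\big(n\sqrt{\hbar v/\Lambda}\,\big)}{3200}\Big)+\Big(\frac{800\rho_b}{v}\Big)^2 .
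\]
\end{enumerate}
\end{theorem}

\begin{proof}
We combine the auxiliary results of Appendix~\ref{app:power}. For $j>K$ the projection $\hat P_{j-1}$ is $\cF_{t_{j-1}}$-measurable. So the vectors $\hat P_{j-1}\xi_j$ are the increments over $J_j$ of a continuous local martingale on $[h/2,1]$. By \eqref{eq:kyfan}, the trace of its bracket has the increments
\begin{equation}\label{eq:Aj}
A_j=\int_{J_j}\tr(\hat P_{j-1}\Sigma(t))\dd t\ge\int_{J_j}\tr_{>r}(\Sigma(t))\dd t .
\end{equation}
Put
\[
\bar a_j:=\int_{J_j}\tr(\hat P_{j-1}\Gamma(t))\dd t+2\Lambda/n,\qquad w:=4\Lambda/n .
\]
Then $\bar a_j$ is $\cF_{t_{j-1}}$-measurable. Since $|\tr(PB)|\le\Vert B\Vert_1$ for a projection $P$, we have $\bar a_j-w\le A_j\le\bar a_j$ on $\Omega_1$. Proposition~\ref{prop:ball} therefore applies to
\begin{equation}\label{eq:S}
S:=\sum_{j>K}\Vert\hat P_{j-1}\xi_j\Vert^2\le2T_n+2D .
\end{equation}

(a) Let $u>0$ be any number with $u\ge\kappa_\alpha+\rho_b+2h\Lambda$. It suffices to prove the bound $18(Ru/v)^{1/3}$, and we may assume $v\ge Ru$. Then $y:=u\,(v/(Ru))^{1/3}\ge u$. On $\Omega_1$, the integral of $\tr_{>r}(\Sigma)$ is at least $v/2$ over $(h/2,1]$ or over $[0,h/2]$. Call the corresponding subsets of $\Omega_1$ respectively $\Omega'$ and $\Omega''$.

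On $\{\varphi_\alpha=0,\ D\le y\}$ we have $S\le2\kappa_\alpha+2y$. Moreover, $2\kappa_\alpha+2y+w\le4y$. By \eqref{eq:drift}, \eqref{eq:Aj} and Proposition~\ref{prop:ball}(a),
\[
\PP(\{\varphi_\alpha=0\}\cap\Omega')\le\frac u{2y}+\sqrt{8\ee y/v}\le\frac u{2y}+\sqrt{Ry/v},
\]
where we used $R\ge32$. Since $v\ge2h\Lambda$ and $y\ge\kappa_\alpha$, Lemma~\ref{lem:boundary} gives
\[
\PP(\{\varphi_\alpha=0\}\cap\Omega'')\le\frac uy+15\sqrt{Ry/v}.
\]
Both $u/y$ and $\sqrt{Ry/v}$ equal $(Ru/v)^{1/3}$, and (a) follows.

(b) The interval $[0,h/2]$ contributes at most $hv/(2\hbar)\le v/2$ to the truncated integral. With $a:=2v/(n\hbar)$, inequality \eqref{eq:Aj} shows that on $\Omega_1$
\[
\sum_{j>K}(A_j\wedge a)\ge\int_{h/2}^1\Big(\tr_{>r}(\Sigma(t))\wedge\frac v\hbar\Big)\dd t\ge\frac v2 .
\]
On $\{\varphi_\alpha=0,\ D\le v/1600\}$ we have $S\le v/400$ by \eqref{eq:S}. Proposition~\ref{prop:ball}(b), with $v/2$ in place of $v$, and \eqref{eq:drift} yield
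\[
\PP(\{\varphi_\alpha=0\}\cap\Omega_1)\le\exp\Big(-\frac{v}{800(a\vee\sqrt{2aw})}\Big)+\Big(\frac{800\rho_b}v\Big)^2 .
\]
Finally, $v/a=n\hbar/2$ and $v/\sqrt{2aw}=(n/4)\sqrt{\hbar v/\Lambda}$.
\end{proof}

\begin{cor}\label{cor:rate}
Take the critical value \eqref{eq:kappa}. For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $r$, $\alpha$ and $\varepsilon$, such that
\[
\inf_{\PP\in\cH_1(v)}\PP(\varphi_\alpha=1)\ge1-\varepsilon\qquad\text{whenever } v\ge Cv_n^* .
\]
In particular, for fixed $r$ and $\alpha$ the test is uniformly consistent over $\cH_1(v_n)$ if $v_n/v_n^*\to\infty$. The dimension and all other parameters may vary with $n$.
\end{cor}
\begin{proof}
We have $\kappa_\alpha\le C'(\rho_\Sigma+\rho_b)$ with $C'=C'(r,\alpha)$. Let $m:=4K\vee3200\log(2/\varepsilon)$. If $n\hbar\le m$, then $h\Lambda\le4K(1+m)\rho_\Lambda$, and Theorem~\ref{thm:power}(a) gives the claim for large $C$.

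If $n\hbar>m$, then $\hbar\ge h$ and $\rho_\Lambda\ge\Lambda/(2n^2\hbar)$. Hence $n\sqrt{\hbar v/\Lambda}\ge\sqrt{C/2}$. For large $C$, Theorem~\ref{thm:power}(b) applies and each of its two terms is at most $\varepsilon/2$.
\end{proof}

\subsection{Optimality of the detection rate}\label{sec:lower}

Each term of \eqref{eq:rate} is necessary.

\begin{theorem}\label{thm:lower}
Let $\varepsilon\in(0,1)$, and assume $\hbar\le1/2$ or $\Lambda=0$. If $0<v\le\varepsilon^2v_n^*/1000$, then every possibly randomised test $\psi$ based on $(X(i/n))_{0\le i\le n}$ satisfies
\[
\inf_{\PP\in\cH_1(v)}\PP(\psi=1)\le\sup_{\PP\in\cH_0}\PP(\psi=1)+\varepsilon .
\]
\end{theorem}

\begin{proof}
We have $v\le\varepsilon^2\rho/333$ for at least one $\rho\in\{\rho_\Sigma,\rho_b,\rho_\Lambda\}$. In each case we give a model in $\cH_0$ and a model in $\cH_1(v)$ whose observation laws are within total variation distance $\varepsilon$. All models start at $X(0)=0$.

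For $0\le z\le\lambda$ write $\Sigma_{\lambda,z}:=\diag(\lambda I_r,z,0,\dots,0)$, so that $\tr_{>r}(\Sigma_{\lambda,z})=\lambda_{r+1}(\Sigma_{\lambda,z})=z$. For $\lambda\ge v$, the model $\PP_{\lambda,v}$ with $b=0$ and $\Sigma\equiv\Sigma_{\lambda,v}$ belongs to $\cH_1(v)$.

\smallskip\noindent\underline{Case $v\le\rho_\Sigma/333$.}
Here $r\ge1$, and we use the rotating eigenvector of \citet{RW23}. Let $\lambda:=\gap\vee L_\Sigma n^{-\beta_\Sigma}$. Then $\rho_\Sigma=L_\Sigma^2n^{-2\beta_\Sigma}/\lambda\le\lambda$. With the unit vectors $e_i$, set $b=0$ and
\[
\Sigma(t):=\lambda\sum_{i<r}e_i^{\otimes2}+\big(\sqrt\lambda\,e_r+\sqrt{2v}\sin(2\pi nt)\,e_{r+1}\big)^{\otimes2}.
\]
This matrix has rank $r$, and $\lambda_r(\Sigma(t))\ge\lambda\ge\gap$. Using $2v\le\lambda$ and $32\pi^2<333$, we find
\[
\Vert\Sigma(t)-\Sigma(s)\Vert\le2\pi\big(\sqrt{2\lambda v}+2v\big)(n|t-s|\wedge1)\le4\pi\sqrt{2\lambda v}\,(n|t-s|)^{\beta_\Sigma}\le L_\Sigma|t-s|^{\beta_\Sigma}.
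\]
So the model lies in $\cH_0$. The integral of $\Sigma$ over each sampling interval is $n^{-1}\Sigma_{\lambda,v}$. The observations therefore have the same law as under $\PP_{\lambda,v}$.

\smallskip\noindent\underline{Case $v\le\rho_b/333$.}
Let $\lambda:=\gap\vee v$, and let $Z_1,\dots,Z_n$ be independent, $\cF_0$-measurable standard normal variables. The tent function $f(x):=4(x\wedge(1-x))\vee0$ has integral one. Set $\Sigma\equiv\Sigma_{\lambda,0}$ and
\[
b(t):=\sqrt{nv}\,\sum_{i=1}^nZ_if(nt-i+1)\,e_{r+1}.
\]
The $(r+1)$th coordinate of $b(t)-b(s)$ is centred normal. Its standard deviation is at most
\[
\sqrt{nv}\sum_i|f(nt-i+1)-f(ns-i+1)|\le4\sqrt{nv}\,(n|t-s|\wedge1).
\]
Since $16\sqrt3<333$, we obtain for $s<t$
\[
\Vert b(t)-b(s)\Vert_{L^4}\le4\cdot3^{1/4}\sqrt{nv}\,(n(t-s))^{\beta_b}\le L_b(t-s)^{\beta_b}.
\]
So the model lies in $\cH_0$. The $(r+1)$th coordinate of $X$ has the increments $\sqrt{v/n}\,Z_i$, which are independent of $W$. Again the observations have the same law as under $\PP_{\lambda,v}$.

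\smallskip\noindent\underline{Case $v\le\varepsilon^2\rho_\Lambda/333$.}
Here $\Lambda>0$ and $\hbar\le1/2$. Put
\[
\lambda:=\gap\vee\Lambda,\qquad k:=1\vee\lceil2n\hbar\rceil\le n,\qquad\theta:=2nv/k .
\]
Then $\theta\le\Lambda$ and $\theta\le v/\hbar$. The null model has $b=0$ and $\Sigma\equiv\Sigma_{\lambda,0}$. The alternative has $b=0$ and $\Sigma(t)=\Sigma_{\lambda,z(t)}$, where $z(t)=0$ for $t>k/n$.

On each of the first $k$ sampling intervals, $z$ is defined as follows. It equals $\theta$ on the first half. On the second half it equals $\Lambda$ until the $(r+1)$th coordinate of $X$ returns to its value at the start of the sampling interval. After such a return it equals $0$. The return time is a hitting time of the $(r+1)$th coordinate of $W$, so $z$ is well defined and progressively measurable. The truncated integral in $\Omega_1$ is at least $k\theta/(2n)=v$, and the forecast $\Gamma\equiv\Sigma_{\lambda,0}$ has error at most $\Lambda$. Thus the model lies in $\cH_1(v)$.

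Drive both models by the same $W$. Their observations coincide if all $k$ returns take place. Given the displacement $x\sim\mathcal N(0,\theta/(2n))$ at the midpoint of an interval, the reflection principle bounds the probability of no return by $\sqrt{2/\pi}\,|x|\sqrt{2n/\Lambda}$. This bound has mean $(2/\pi)\sqrt{\theta/\Lambda}$. As $k\le2(1+n\hbar)$, the observations differ with probability at most
\[
\frac{2k}\pi\sqrt{\frac\theta\Lambda}=\frac2\pi\sqrt{\frac{2nkv}\Lambda}\le\frac4\pi\sqrt{\frac v{\rho_\Lambda}}\le\varepsilon .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:minimax}
Let $\alpha+2\varepsilon<1$, and assume $\hbar\le1/2$ or $\Lambda=0$. Consider the infimum of all $v$ for which some level-$\alpha$ test has power at least $1-\varepsilon$ throughout $\cH_1(v)$. We have shown that it lies between $\varepsilon^2v_n^*/1000$ and $C(r,\alpha,\varepsilon)v_n^*$.

The first two constructions use only deterministic volatility, which is constant under the alternative. So $\rho_\Sigma+\rho_b$ is also the minimax rate for the smaller hypotheses of \citet{St26}, provided the trace bound imposed there admits the matrices $\Sigma_{\lambda,v}$ above.
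\end{remark}

\section{Examples}\label{sec:ex}

In this section $r\ge1$, and $d$, $\alpha$, $L_b$, $L_\Sigma$, $\gap$ and the exponents are fixed as $n\to\infty$.

\begin{example}[Deterministic volatility]
Let $\Lambda=0$ and $L_b>0$. For every $\hbar$, the minimax rate is $n^{-\beta_\Sigma}$ without a gap and $n^{-(2\beta_\Sigma\wedge(1+2\beta_b))}$ with a gap. The drift therefore slows the rate exactly when there is a gap and $\beta_\Sigma>\beta_b+1/2$. For $\beta_b\ge\beta_\Sigma$ the rates compare as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & \citet{St26}, constant drift & Minimax rate\\
\midrule
No gap & $n^{-\beta_\Sigma/(\beta_\Sigma+2)}$ & $n^{-\beta_\Sigma}$\\
Gap & $n^{-\beta_\Sigma/(\beta_\Sigma+1)}$ & $n^{-2\beta_\Sigma}$\\
No gap, $\beta_\Sigma=1/2$ & $n^{-1/5}$ & $n^{-1/2}$\\
Gap, $\beta_\Sigma=1/2$ & $n^{-1/3}$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
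In this regime $\rho_b=o(\kappa_\alpha)$. If $n\hbar_n\to\infty$, as in \citet{St26}, Theorem~\ref{thm:power}(b) shows that the power tends to one already at the fixed multiple $v_n=1600\kappa_\alpha$.
\end{example}

\begin{example}[Bounded adapted volatility]
Fix $\Lambda>0$. The forecast $\Gamma=0$ covers every adapted volatility with $\tr\,\Sigma\le\Lambda$, however rough. For fixed $\hbar\in(0,1/2]$ we have $\rho_\Lambda=O(n^{-2})=O(\rho_\Sigma)$, so the rates of the previous example persist. For $\hbar=0$ we have $\rho_\Lambda=\Lambda/n$. The minimax rate is then $n^{-\beta_\Sigma}$ without a gap and $n^{-(2\beta_\Sigma\wedge1)}$ with a gap.
\end{example}

\begin{example}[Adapted volatility with H\"older paths]
Suppose that under the alternative the paths of $\Sigma$ are $\beta_\Sigma$-H\"older with constant $L_\Sigma$. The forecast $\Gamma(t)=\Sigma((t-h)\vee0)$ allows $\Lambda=dL_\Sigma h^{\beta_\Sigma}$. Then $\rho_\Lambda=O(n^{-1-\beta_\Sigma})=O(\rho_\Sigma)$, and the test attains the rate $\rho_\Sigma+\rho_b$ even for $\hbar=0$.
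\end{example}

\begin{example}[Drift bursts]
The drift $b(t)=|t-\tau|^{-\gamma}b_0$, with $\gamma\in(0,1)$, $\tau\in[0,1]$ and $b_0\in\R^d\setminus\{0\}$, is a burst of the kind studied by \citet{COR22}. It violates Assumption~\ref{ass:b}. Direct integration near $\tau$ and the mean value theorem elsewhere give
\[
\Vert\delta_j\Vert\le c\,n^{\gamma-1}\big(1+n\operatorname{dist}(\tau,J_j)\big)^{-1-\gamma},\qquad c=c(\gamma,b_0).
\]
So \eqref{eq:drift} holds with $\rho_b$ replaced by a multiple of $n^{-2(1-\gamma)}$. With this replacement, Theorems~\ref{thm:level} and~\ref{thm:power} remain valid. We make no optimality claim for this example.
\end{example}

\begin{appendices}

\section{Proofs of Subsection~\ref{sec:gen}}\label{app:null}

We prove Proposition~\ref{prop:null}. For $r=0$ we have $Y_j=\delta_j$, so $T_n\le D$ and $U_n\le D$. The claim then follows from \eqref{eq:drift} with $\mathcal E=\Omega$. From now on let $r\ge1$.

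\smallskip\noindent\underline{Freezing the volatility.}
Fix a grid point $s=t_l$. Choose an $\cF_s$-measurable $V\in\R^{d\times r}$ with orthonormal columns whose span contains the range of $\Sigma(s)$. For $J_i\subset(s,s+h]$ we can write $Y_i=FG_i+E_i$, where
\begin{gather*}
F:=\sqrt{2/n}\,\Sigma(s)^{1/2}V,\qquad G_i:=\sqrt{n/2}\,V^\top\int_{J_i}g\dd W,\\
E_i:=\delta_i+\int_{J_i}g(t)\big(\Sigma(t)^{1/2}-\Sigma(s)^{1/2}\big)\dd W(t).
\end{gather*}
The vector $G_i$ is $\cF_{t_i}$-measurable, and its conditional law given $\cF_{t_{i-1}}$ is $\mathcal N(0,I_r)$. In particular, the $G_i$ are independent. By Lemma~\ref{lem:moment} and \eqref{eq:drift},
\begin{equation}\label{eq:q}
\Vert E_i\Vert_{L^4}^2\le q_i:=12\eta^2/n+2\Vert\delta_i\Vert_{L^4}^2,\qquad\sum_{i=1}^{n/2}q_i\le6\eta^2+\rho_b .
\end{equation}
The numbers $q_i$ do not depend on $s$.

\smallskip\noindent\underline{Bound for $T_n$.}
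Let $j>K$ and take $s=t_{j-K-1}$. Collecting columns gives $\bY_{j-1}=F\bG+\bE$ with a standard Gaussian matrix $\bG\in\R^{r\times K}$. Some projection of rank $d-r$ annihilates $F$. Hence \eqref{eq:kyfan} yields
\begin{equation}\label{eq:EY}
\HS{\hat P_{j-1}\bY_{j-1}}^2=\tr_{>r}(\hat S_{j-1})\le\HS{\bE}^2,
\end{equation}
and so $\HS{\hat P_{j-1}F\bG}\le2\HS{\bE}$. We multiply by the right inverse $\bG^\top(\bG\bG^\top)^{-1}$, a step familiar from randomised low-rank approximation \citep{HMT11}. This gives
\[
\HS{\hat P_{j-1}F}^2\le4\HS{\bE}^2\,\tr\big((\bG\bG^\top)^{-1}\big).
\]
The Cauchy--Schwarz inequality, Lemma~\ref{lem:gauss}(a) and \eqref{eq:q} show that $\E[\HS{\hat P_{j-1}F}^2]\le4\sum_{i=j-K}^{j-1}q_i$. No independence between $\bE$ and $\bG$ is needed. Since $G_j$ is independent of $\cF_{t_{j-1}}$,
\[
\E\big[\Vert\hat P_{j-1}Y_j\Vert^2\big]\le2\E\big[\HS{\hat P_{j-1}F}^2\big]+2q_j\le8\sum_{i=j-K}^{j-1}q_i+2q_j .
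\]
Summing over $j$ and using \eqref{eq:q} proves the first bound.

\smallskip\noindent\underline{Bound for $U_n$.}
Take $s=0$, and write $\bY_K=F\bG+\bE$ and $\bY_{2K}=F\bG'+\bE'$. Let
\[
\mathcal E:=\big\{\bG\bG^\top\preccurlyeq(R/4)\,\bG'\bG'^\top\big\}.
\]
On $\mathcal E^c$ the variable $\tr((\bG'\bG'^\top)^{-1}\bG\bG^\top)$ exceeds $R/4$. Its mean is at most $K$, by independence and Lemma~\ref{lem:gauss}(a). So $\PP(\mathcal E^c)\le4K/R=\alpha/2$.

On $\mathcal E$, two applications of $(B+B')(B+B')^\top\preccurlyeq2BB^\top+2B'B'^\top$ give
\[
\hat S_K\preccurlyeq(R/2)F\bG'\bG'^\top F^\top+2\bE\bE^\top\preccurlyeq R\hat S_{2K}+R\bE'\bE'^\top+2\bE\bE^\top .
\]
As $R\ge2$ and $\tr_+$ is monotone, $\tr_+(R^{-1}\hat S_K-\hat S_{2K})\le\HS{\bE}^2+\HS{\bE'}^2$ on $\mathcal E$. As in \eqref{eq:EY}, $\tr_{>r}(\hat S_{2K})\le\HS{\bE'}^2$. Therefore $\E[U_n\one_{\mathcal E}]\le2\sum_iq_i$, which proves the second bound.\qed

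\section{Auxiliary results for the proof of Theorem~\ref{thm:power}}\label{app:power}

\subsection{Lower tails of squared martingale increments}

In the next two lemmas, $M$ is an $\R^d$-valued continuous local martingale on $[0,T]$ with $M_0=0$. We write $A:=\tr\langle M\rangle$ and $\E_0:=\E[\,\cdot\mid\cF_0]$. The first lemma uses the classical device of composing a martingale with a solution of the backward heat equation; see \citet{RS70}. Dimension-free small-ball estimates for discrete-time martingales are given by \citet{LPS16}.

\begin{lemma}\label{lem:heat}
Suppose that $A_T\le\bar a$ for a finite $\cF_0$-measurable $\bar a$. Then for every $x>0$,
\[
\E_0\Big[\ee^{-\Vert M_T\Vert^2/(2x)}\Big(1+\frac{A_T}{x+\bar a-A_T}\Big)^{1/2}\Big]\le1 .
\]
\end{lemma}
\begin{proof}
The function $p(s,z):=s^{-1/2}\ee^{-z/(2s)}$ satisfies $\partial_sp=\partial_zp+2z\,\partial_z^2p$ and $\partial_z^2p\ge0$. For $Z=\Vert M\Vert^2$ we have $\mathrm dZ=2M^\top\mathrm dM+\mathrm dA$ and $\mathrm d\langle Z\rangle\le4Z\dd A$. By It\^o's formula, the finite variation part of $p(x+\bar a-A_t,Z_t)$ has the differential
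\[
(\partial_zp-\partial_sp)\dd A+\tfrac12\partial_z^2p\dd\langle Z\rangle\le0 .
\]
The process takes values in $[0,x^{-1/2}]$, so it is a supermartingale. Hence
\[
\E_0[p(x+\bar a-A_T,Z_T)]\le(x+\bar a)^{-1/2}.
\]
Multiply by $(x+\bar a)^{1/2}$ and use $x+\bar a-A_T\ge x$ in the exponent.
\end{proof}

The geometric mean in the next lemma is the source of the factor $1+n\hbar$ in $\rho_\Lambda$.

\begin{lemma}\label{lem:huber}
Let $0<a\le\bar a$ be constants with $A_T\le\bar a$, and put $x:=\sqrt{a\bar a}$. Then
\[
\E_0[A_T\wedge a]\le60\,\E_0\big[\Vert M_T\Vert^2\wedge x\big]\qquad\text{and}\qquad
\E_0\Big[\exp\Big(-\frac{\Vert M_T\Vert^2}{2x}+\frac{A_T\wedge a}{200x}\Big)\Big]\le1 .
\]
\end{lemma}
\begin{proof}
Let $\zeta:=1-\ee^{-\Vert M_T\Vert^2/(2\bar a)}\le(\Vert M_T\Vert^2\wedge\bar a)/\bar a$. Apply Lemma~\ref{lem:heat} with $\bar a$ in place of $x$, and use $(1-y)^{-1/2}\ge1+y/2$. This gives $\E_0[(1-\zeta)(1+A_T/(4\bar a))]\le1$, and so $\E_0[A_T]/(4\bar a)\le\frac54\E_0[\zeta]$. Since $M$ is a square-integrable martingale,
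\begin{equation}\label{eq:reverse}
\E_0\big[\Vert M_T\Vert^2\big]=\E_0[A_T]\le5\,\E_0\big[\Vert M_T\Vert^2\wedge\bar a\big].
\end{equation}

Let $H(y):=y^2$ for $0\le y\le\sqrt a$, and $H(y):=2\sqrt a\,y-a$ for $y>\sqrt a$. This function is convex and increasing, and $y^2\wedge a\le H(y)\le y^2\wedge2\sqrt a\,y$. The stopping time $\tau:=\inf\{t:A_t>a\}\wedge T$ has $A_\tau=A_T\wedge a$. Apply \eqref{eq:reverse} to the stopped martingale, with $a$ in place of $\bar a$. Since $H(\Vert M\Vert)$ is a submartingale,
\[
\E_0[A_T\wedge a]\le5\,\E_0[H(\Vert M_\tau\Vert)]\le5\,\E_0[H(\Vert M_T\Vert)].
\]
Distinguishing $y\le\sqrt{\bar a}$ from $y>\sqrt{\bar a}$ shows that $H(y)\le2(y^2\wedge x)+2\sqrt{a/\bar a}\,y^2$. Also $\sqrt{a/\bar a}\,(y^2\wedge\bar a)\le y^2\wedge x$. A second use of \eqref{eq:reverse} thus gives $\E_0[H(\Vert M_T\Vert)]\le12\,\E_0[\Vert M_T\Vert^2\wedge x]$. This proves the first claim.

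For the second, put $V:=(A_T\wedge a)/x\in[0,1]$ and $\zeta':=1-\ee^{-\Vert M_T\Vert^2/(2x)}$. Then $\zeta'\ge(\Vert M_T\Vert^2\wedge x)/(3x)$, so $\E_0[V]\le180\,\E_0[\zeta']$. As $\ee^{V/200}\le1+V/180$,
\[
\E_0\big[(1-\zeta')\ee^{V/200}\big]\le1-\E_0[\zeta']+\E_0[V]/180\le1 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:ball}
Let $M$ be an $\R^d$-valued continuous local martingale, and let $s_0<\dots<s_N$ be deterministic times. Denote the increments of $M$ and $\tr\langle M\rangle$ over $(s_{j-1},s_j]$ by $\Delta_j$ and $A_j$, and put $S:=\sum_j\Vert\Delta_j\Vert^2$. Let $\bar a_j\ge0$ be finite and $\cF_{s_{j-1}}$-measurable, let $w\ge0$ be a constant, and set
\[
\mathcal G_j:=\{\bar a_j-w\le A_j\le\bar a_j\},\qquad\mathcal G:=\bigcap_j\mathcal G_j .
\]
Then for all $v,y,a>0$:
\begin{enumerate}
\item[(a)] $\PP\big(\{S\le y,\ \sum_jA_j\ge v\}\cap\mathcal G\big)\le\sqrt{\ee(y+w)/v}$;
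\item[(b)] $\PP\big(\{S\le v/200,\ \sum_j(A_j\wedge a)\ge v\}\cap\mathcal G\big)\le\exp\big(-v/(400(a\vee\sqrt{2aw}))\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
On $[s_{j-1},s_j]$, stop $M-M_{s_{j-1}}$ as soon as the trace of its bracket exceeds $\bar a_j$. On $\mathcal G_j$ this changes nothing, and there $\bar a_j-A_j\le w$. So Lemma~\ref{lem:heat} gives, for every $x>0$,
\begin{equation}\label{eq:step}
\E\Big[\ee^{-\Vert\Delta_j\Vert^2/(2x)}\Big(1+\frac{A_j}{x+w}\Big)^{1/2}\one_{\mathcal G_j}\,\Big|\,\cF_{s_{j-1}}\Big]\le1 .
\end{equation}

(a) Take $x=y$. The tower property and the inequality $\prod_j(1+c_j)\ge\sum_jc_j$ for $c_j\ge0$ give
\[
\E\Big[\ee^{-S/(2y)}\Big(\frac{\sum_jA_j}{y+w}\Big)^{1/2}\one_{\mathcal G}\Big]\le1 .
\]
The claim follows from Markov's inequality.

(b) Take $x:=a\vee\sqrt{2aw}$ and $V_j:=(A_j\wedge a)/x\in[0,1]$. We claim that
\begin{equation}\label{eq:step2}
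\E\big[\ee^{-\Vert\Delta_j\Vert^2/(2x)+V_j/200}\,\one_{\mathcal G_j}\,\big|\,\cF_{s_{j-1}}\big]\le1 .
\end{equation}
On the $\cF_{s_{j-1}}$-measurable event $\{\bar a_j>2w\}$, the event $\mathcal G_j$ implies $A_j\ge w$. Then
\[
\frac{A_j}{x+w}\ge\frac{A_j}{x+A_j}\ge\frac{V_j}{1+V_j}\ge\frac{V_j}2 .
\]
Since $(1+V_j/2)^{1/2}\ge\ee^{V_j/200}$, \eqref{eq:step2} follows there from \eqref{eq:step}.

On $\{\bar a_j\le2w\}$, stop instead when the trace of the bracket exceeds $\bar a:=a\vee2w$. Again nothing changes on $\mathcal G_j$. As $\sqrt{a\bar a}=x$, \eqref{eq:step2} now follows from Lemma~\ref{lem:huber}.

By the tower property, $\E[\exp(-S/(2x)+\sum_jV_j/200)\one_{\mathcal G}]\le1$. On the event in (b) the exponent is at least $v/(400x)$, and Markov's inequality completes the proof.
\end{proof}

\subsection{The initial segment}

\begin{lemma}\label{lem:boundary}
In the setting of Theorem~\ref{thm:power}, let $\Omega'':=\Omega_1\cap\{\int_0^{h/2}\tr_{>r}(\Sigma(t))\dd t\ge v/2\}$. If $v\ge2h\Lambda$, then for every $y>0$,
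\[
\PP(\{U_n\le y\}\cap\Omega'')\le\frac{\rho_b+2h\Lambda}y+15\sqrt{Ry/v}.
\]
\end{lemma}
\begin{proof}
For $j\le2K$ put
\[
\gamma_j:=\int_{J_j}g\,\Gamma^{1/2}\dd W,\qquad
E_j:=\delta_j+\int_{J_j}g\,\big(\Sigma^{1/2}-\Gamma^{1/2}\big)\one\big(\Vert\Sigma-\Gamma\Vert_1\le\Lambda\big)\dd W .
\]
A continuous local martingale is constant on the event that its bracket vanishes. Hence $Y_j=\gamma_j+E_j$ almost surely on $\Omega_1$. By It\^o's isometry, \eqref{eq:PS} and \eqref{eq:drift}, the variable $Q:=\sum_{j\le2K}\Vert E_j\Vert^2$ satisfies
\begin{equation}\label{eq:Q}
\E[Q]\le\rho_b+2h\Lambda .
\end{equation}
The restriction of $\Gamma$ to $[0,h]$ is $\cF_0$-measurable. So, given $\cF_0$, the vectors $\gamma_1,\dots,\gamma_{2K}$ are independent and centred Gaussian.

Let $\boldsymbol\gamma,\bE$ be the matrices with columns $\gamma_j,E_j$ for $j\le K$, and let $\boldsymbol\gamma',\bE'$ be those for $K<j\le2K$. Put $P^*:=\mathrm P_{>r}(\boldsymbol\gamma'\boldsymbol\gamma'^\top)$. On $\Omega_1$, the minimising property of $P^*$ gives
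\[
\HS{P^*\bY_{2K}}\le\HS{P^*\boldsymbol\gamma'}+\HS{\bE'}\le\HS{\hat P_{2K}\boldsymbol\gamma'}+\HS{\bE'}\le\tr_{>r}(\hat S_{2K})^{1/2}+2\HS{\bE'} .
\]
By the second formula in \eqref{eq:kyfan},
\[
R^{-1}\HS{P^*\bY_K}^2\le\tr_+\big(R^{-1}\hat S_K-\hat S_{2K}\big)+\HS{P^*\bY_{2K}}^2\le2U_n+8\HS{\bE'}^2 .
\]
Consequently, on $\Omega_1\cap\{U_n\le y,\ Q\le y\}$,
\[
\HS{P^*\boldsymbol\gamma}^2\le2\HS{P^*\bY_K}^2+2\HS{\bE}^2\le4RU_n+16RQ\le20Ry .
\]

Given $\cF_0$ and $\boldsymbol\gamma'$, the matrix $P^*\boldsymbol\gamma$ is centred Gaussian. Its squared Hilbert--Schmidt norm has conditional mean $\mu:=\int_0^{h/2}\tr(P^*\Gamma(t))\dd t$. On $\Omega''$ we have $\mu\ge v/2-h\Lambda/2\ge v/4$ by \eqref{eq:kyfan}. Lemma~\ref{lem:gauss}(b), applied conditionally, yields
\[
\PP\big(\HS{P^*\boldsymbol\gamma}^2\le20Ry,\ \mu\ge v/4\big)\le\sqrt{80\ee Ry/v}\le15\sqrt{Ry/v}.
\]
It remains to add $\PP(Q>y)$, which is bounded by \eqref{eq:Q} and Markov's inequality.
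\end{proof}

\section{Useful inequalities}

The facts in this section are standard. For positive semi-definite matrices $A$ and $B$, the inequality of \citet[Lemma~4.1]{PS70} states that
\begin{equation}\label{eq:PS}
\HS{A^{1/2}-B^{1/2}}^2\le\Vert A-B\Vert_1 .
\end{equation}

\begin{lemma}\label{lem:sqrt}
Let $A,B$ be positive semi-definite of rank at most $r$. Then $\HS{A^{1/2}-B^{1/2}}^2\le2r\Vert A-B\Vert$. If moreover $\lambda_r(A)\wedge\lambda_r(B)\ge\gap>0$, then $\HS{A^{1/2}-B^{1/2}}^2\le2r\Vert A-B\Vert^2/\gap$.
\end{lemma}
\begin{proof}
The matrix $A-B$ has rank at most $2r$, so the first claim follows from \eqref{eq:PS}. Let $(a_i,u_i)$ and $(b_j,w_j)$ be orthonormal eigensystems of $A$ and $B$. Under the gap condition all eigenvalues lie in $\{0\}\cup[\gap,\infty)$. Therefore
\[
\HS{A^{1/2}-B^{1/2}}^2=\sum_{i,j}\big(\sqrt{a_i}-\sqrt{b_j}\big)^2\langle u_i,w_j\rangle^2\le\sum_{i,j}\frac{(a_i-b_j)^2}{\gap}\langle u_i,w_j\rangle^2=\frac{\HS{A-B}^2}{\gap}.
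\]
Finally, $\HS{A-B}^2\le2r\Vert A-B\Vert^2$.
\end{proof}

\begin{lemma}\label{lem:moment}
For a progressively measurable, matrix-valued integrand $H$,
\[
\Big\Vert\int_0^TH\dd W\Big\Vert_{L^4}^2\le3\int_0^T\E\big[\HS{H(t)}^4\big]^{1/2}\dd t .
\]
\end{lemma}
\begin{proof}
Let $f(t):=\E[\HS{H(t)}^4]^{1/2}$, which we may assume to be integrable. By stopping and Fatou's lemma, we may also assume that $M=\int H\dd W$ is bounded. For $y(t):=\E[\Vert M_t\Vert^4]$ and $c>0$, It\^o's formula and the Cauchy--Schwarz inequality give $y(t)\le z(t):=c+6\int_0^t\sqrt y\,f\dd s$. Thus $(\sqrt z)'\le3f$ almost everywhere. Integrate and let $c\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:gauss}\leavevmode
\begin{enumerate}
\item[(a)] If $\bG\in\R^{r\times(2r+4)}$ has independent standard normal entries, then $\Vert\tr((\bG\bG^\top)^{-1})\Vert_{L^2}\le1$.
\item[(b)] If $Z$ is a centred Gaussian vector with $\E[\Vert Z\Vert^2]=\mu>0$, then $\PP(\Vert Z\Vert^2\le z)\le\sqrt{\ee z/\mu}$ for all $z>0$.
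\end{enumerate}
\end{lemma}
\begin{proof}
(a) The reciprocal of the $i$th diagonal entry of $(\bG\bG^\top)^{-1}$ is the squared distance of the $i$th row from the span of the other rows. It is $\chi^2$-distributed with $r+5$ degrees of freedom. Each of the $r$ diagonal entries therefore has $L^2$-norm $((r+3)(r+1))^{-1/2}\le1/r$.

(b) Let $\mu_i$ be the eigenvalues of the covariance matrix. Then $\E[\ee^{-\Vert Z\Vert^2/(2z)}]=\prod_i(1+\mu_i/z)^{-1/2}\le\sqrt{z/\mu}$. Apply Markov's inequality.
\end{proof}

\end{appendices}

\end{document}
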